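# Generic primal formulas for the subdifferential of the conjugate function beyond the Radon–Nikodým property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Correa and Hantoute expressed the subdifferential of the conjugate of a function $f$ on a Banach space $X$ as an intersection of weak\*\* closed convex hulls of subsets of $X$. We show that, generically in the graph of the subdifferential over the interior of $\operatorname{dom}f^*$, and so at a dense set of points of this interior, the weak\*\* closure can be moved outside the intersection. If $f$ is lower semicontinuous with a convex weak lower semicontinuous hull, the formula reduces there to the weak\*\* closure of $(\partial f)^{-1}(x^*)$. We assume that $X$ has the convex point of continuity property and has a subspace $Y$ such that $Y^*$ is separable and $X/Y$ has the Radon–Nikodým property. This covers all Radon–Nikodým spaces, and also the predual of the James tree space. The first assumption is necessary, and the second cannot be omitted. The main tool is a Kuratowski–Ulam type theorem for the graph of the subdifferential.

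**Key words.** Conjugate function, subdifferential, convex point of continuity property, Radon–Nikodým property, Baire category.

**Mathematics Subject Classification (2020):** 46B22, 49J52, 49N15.

## 1 Introduction

The purpose of this paper is to sharpen the description of $\partial f^*(x^*)\subset X^{**}$ by elements of the Banach space $X$ on which $f$ is defined. Correa and Hantoute [9, Theorem 3] proved that, for every $f$ and every $x^*\in X^*$,

$$\partial f^*(x^*)=\bigcap_{L\in\mathcal F_\tau(x^*)}\overline{\operatorname{co}}^{\,w^{**}}A_L(x^*). \tag{1}$$

Here $A_L(x^*)\subset X$ is built from an enlargement of $\partial f$ and a normal cone; see Section 2. We study the stronger identity

$$\partial f^*(x^*)=\operatorname{cl}^{w^{**}}\Big(\bigcap_{L\in\mathcal F_\tau(x^*)}\overline{\operatorname{co}}\,A_L(x^*)\Big), \tag{2}$$

whose right-hand side is the weak\*\* closure of $X\cap\partial f^*(x^*)$. We also study

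$$\partial f^*(x^*)=\operatorname{cl}^{w^{**}}\big((\partial f)^{-1}(x^*)\big), \tag{3}$$

which has no intersection, enlargement, normal cone or convex hull.

The passage from (1) to (2) is raised in [9, Remark 5], and a pointwise criterion for it appears in [6]. In a nonreflexive space (2) can fail, so one asks for it at a dense set of points. Dense formulas of this kind were studied by Correa, Hantoute and Salas [11] in connection with integration of nonconvex functions. Salas [19] introduced their geometric counterpart, the Faces Radon–Nikodým property. The Radon–Nikodým property (RNP) gives (2) densely in the interior of $\operatorname{dom}f^*$, because $f^*$ is then densely Fréchet differentiable there [7]. We know of no earlier example of a space without the RNP in which this dense validity holds for all $f$.

We prove it for a strictly larger class of spaces: those that have the convex point of continuity property (CPCP) and satisfy

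**(S)** $X$ has a closed subspace $Y$ such that $Y^*$ is separable and $X/Y$ has the RNP.

In these spaces $f^*$ may be nowhere Fréchet differentiable, and the points where (2) holds may form a meager set. We therefore use Baire category in the graph of $\partial f^*$ rather than in its domain. Unlike (1), our formulas are generic and require $\operatorname{dom}f^*$ to have interior points. Neither restriction can be removed in any nonreflexive space.

Section 2 states the formulas (Theorem 2), a characterization of the CPCP valid in all Banach spaces (Theorem 4), and the category theorem behind both (Theorem 5). Section 3 contains comparisons and counterexamples. The three theorems are proved in Section 4.

Throughout, $X$ is a real Banach space, regarded as a subspace of $X^{**}$, and weak\*\* refers to $\sigma(X^{**},X^*)$. Unqualified topological terms in Banach spaces refer to the norm. We write $B_X$ for the closed unit ball, $\mathrm I_C$ for the indicator function, $\mathrm N_C$ for the normal cone and $\overline{\operatorname{co}}f$ for the lower semicontinuous (lsc) convex hull. For $f:X\to\overline{\mathbb R}$ we have $f^*(x^*)=\sup_x\{\langle x,x^*\rangle-f(x)\}$, and $x^*\in\partial f(x)$ means that this supremum is finite and attained at $x$. The biconjugate $f^{**}$ is defined on $X^{**}$. We call $f$ *epi-pointed* if $f^*$ is proper and $\operatorname{dom}f^*$ has nonempty interior.

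A *point of continuity* of $C\subset X$ is a point at which the identity map of $C$ is weak-to-norm continuous. The space $X$ has the *CPCP* if every nonempty closed bounded convex subset has such a point. The RNP implies the CPCP, since denting points are points of continuity.

## 2 Generic formulas for the subdifferential of the conjugate function

We first recall the objects in (1). Let $\tau$ be a locally convex topology on $X^*$ compatible with the pair $(X,X^*)$.

**Definition 1** ([8, 9]) The family $\mathcal F_\tau(x^*)$ consists of the $\tau$-closed convex sets $L\ni x^*$ such that $L\cap\operatorname{dom}f^*$ has a $\tau$-closed affine hull and a nonempty relative $\tau$-interior, on which $f^*$ is finite and $\tau$-continuous. For such $L$, we write $x\in(\partial^r_Lf)^{-1}(x^*)$ if $f^*(x^*)\in\mathbb R$ and some net $(x_\alpha)\subset X$ satisfies $\langle x_\alpha,x^*\rangle-f(x_\alpha)\to f^*(x^*)$ and converges to $x$ pointwise on the closed subspace parallel to $L\cap\operatorname{dom}f^*$. Finally,

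$$A_L(x^*):=(\partial_L^rf)^{-1}(x^*)+X\cap \mathrm N_{L\cap\operatorname{dom}f^*}(x^*).$$

**Proposition 1** ([8, Theorem 4]) *For every $f:X\to\overline{\mathbb R}$ and $x^*\in X^*$,*

$$X\cap\partial f^*(x^*)=\bigcap_{L\in\mathcal F_\tau(x^*)}\overline{\operatorname{co}}\,A_L(x^*).$$

For an epi-pointed $f$, put

$$U:=\operatorname{int}(\operatorname{dom}f^*),\qquad \Gamma:=\{(x^*,y)\in U\times X^{**}\mid y\in\partial f^*(x^*)\}.$$

We give $\Gamma$ the product of the norm and weak\*\* topologies. The projection $\pi:\Gamma\to U$ is continuous and onto. Over a small closed ball in $U$, the set $\Gamma$ is closed in the product of that ball and a weak\*\* compact ball. Hence $\Gamma$ is locally Čech-complete, and so it is a Baire space.

**Definition 2** A property of points $x^*\in U$ holds *graph-generically* if the pairs $(x^*,y)\in\Gamma$ for which $x^*$ has the property form a residual subset of $\Gamma$.

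Such a property holds on a dense subset of $U$, and countably many such properties hold simultaneously graph-generically. Our main result is the following.

**Theorem 2** *Assume that $X$ has the CPCP and satisfies* (S). *Let $f:X\to\overline{\mathbb R}$ be epi-pointed, not necessarily convex or lsc. Then, graph-generically,*

$$\partial f^*(x^*)=\operatorname{cl}^{w^{**}}\Big(\bigcap_{L\in\mathcal F_\tau(x^*)}\overline{\operatorname{co}}\,A_L(x^*)\Big)=\operatorname{cl}^{w^{**}}\big(X\cap\partial f^*(x^*)\big).$$

*If, in addition, $f$ is lsc and its weak lsc hull is convex, then, graph-generically,*

$$\partial f^*(x^*)=\operatorname{cl}^{w^{**}}\big((\partial f)^{-1}(x^*)\big).$$

*In both formulas the weak\*\* closure may be taken to be sequential.*

The choice $Y=\{0\}$ in (S) covers all spaces with the RNP. The choice $Y=X$ gives the following consequence.

**Corollary 3** *Let $X$ have the CPCP and a separable dual, and let $K\subset X$ be nonempty, closed, bounded and convex. For a dense set of $x^*\in X^*$, the maximizers of $x^*$ on $K$ are weak\*\* dense in the set of its maximizers on $\operatorname{cl}^{w^{**}}K$. Neither this property of all such $K$, nor the dense validity of* (2) *in $U$ for all epi-pointed $f$, implies the RNP.*

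**Proof.** Apply Theorem 2 to $\mathrm I_K$. The predual of the James tree space has a separable dual and the CPCP, and fails the RNP [2, 13]. ■

Without (S), the formulas survive along any separable space of directions, and in this form they characterize the CPCP.

**Theorem 4** *For every Banach space $X$ the following are equivalent.*

(a) *$X$ has the CPCP.*

(b) *For every epi-pointed $f$ and every separable subspace $Z\subset X^*$, the set $X\cap\partial f^*(x^*)$ is graph-generically $\sigma(X^{**},Z)$-dense in $\partial f^*(x^*)$.*

(c) *For every lsc epi-pointed $f$ with convex weak lsc hull and every separable subspace $Z\subset X^*$, the set $(\partial f)^{-1}(x^*)$ is $\sigma(X^{**},Z)$-dense in $\partial f^*(x^*)$ for a dense set of $x^*\in U$.*

*In particular, under* (S), *each of the two assertions of Theorem 2, stated for all the functions concerned, is equivalent to the CPCP.*

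Both theorems rest on the next one. For $G\subset\Gamma$ we write $G(x^*):=\{y\mid(x^*,y)\in G\}$.

**Theorem 5** *Let $f$ be an epi-pointed function on any Banach space $X$, and let $G\subset\Gamma$ be residual.*

(i) *For every separable subspace $Z\subset X^*$, the section $G(x^*)$ is graph-generically $\sigma(X^{**},Z)$-dense in $\partial f^*(x^*)$.*

(ii) *If $X$ satisfies* (S), *then $G(x^*)$ is graph-generically weak\*\* sequentially dense in $\partial f^*(x^*)$.*

The usual Kuratowski–Ulam theorem does not apply here, because $\pi$ need not be open. It sends open sets to single points already for $f^*=|\cdot|$ on $\mathbb R$. Monotonicity will take the place of openness. For a measure-theoretic relative in finite dimensions, see [4].

## 3 Further remarks, comparisons and counterexamples

**Remark 1** Formula (1) has been followed by more general rules for suprema of convex functions. The rule in [10, Theorem 4] removes the closure by compactifying the index set, and keeps the intersection over $L$. The rule in [5, Theorem 12] removes $L$ and the normal cone, and keeps an outer intersection over $\varepsilon>0$ of closed convex hulls of approximate data. These rules hold at every point, but they do not assert that $X\cap\partial f^*(x^*)$ is dense in $\partial f^*(x^*)$.

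**Remark 2** Identity (2) is obtained in [9, Remark 5] when $f^*$ is finite and $\tau$-continuous somewhere. In that case each subgradient is bounded above on a nonempty $\tau$-open set, so $\partial f^*(x^*)\subset X$. The same inclusion holds at points of Fréchet differentiability, where (3) is true for every lsc $f$. In both situations the weak\*\* closure adds nothing.

In Theorem 2 the closure can be needed at every point. A space with the CPCP and without the RNP contains a nonempty closed bounded convex set $K$ with no extreme point [20]. For $f=\mathrm I_K$, no set $\partial f^*(x^*)$ lies in $X$, since it would be a weakly compact face of $K$.

**Remark 3** The restrictions on $x^*$ and $f$ cannot be dropped.

(i) If $X$ is not reflexive, James' theorem gives an $x^*$ that does not attain its norm. Then (2) fails at $x^*$ for $f=\mathrm I_{B_X}$.

(ii) If $X$ fails the RNP, it contains a separable nondentable closed bounded convex set $K$. The functionals attaining their supremum on $K$ form a meager set, by the Bourgain–Stegall theorem [3, Theorem 3.5.5]. Thus "graph-generically" cannot be replaced by "on a residual subset of $U$".

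(iii) Let $X$ be nonreflexive. Choose a separable nonreflexive closed subspace $X_0$ and $z\in X_0^{**}\setminus X_0$. Some sequence $(z_k)$ in $B_{X_0^*}\cap\ker z$ separates the points of $X_0$. Put $f=\sum_k2^{-k}\langle\cdot,z_k\rangle^2$ on $X_0$ and $f=+\infty$ elsewhere. By strict convexity, $X\cap\partial f^*(x^*)$ has at most one point.

If $x^*\in\operatorname{dom}f^*$, then $\langle x,x^*\rangle^2\le4f^*(x^*)f(x)$ on $X_0$. Hence $x^*|_{X_0}=\sum_k\alpha_k2^{-k/2}z_k$ with $(\alpha_k)\in\ell_2$, and so $\langle z,x^*\rangle=0$. Every nonempty $\partial f^*(x^*)$ therefore contains a line parallel to $z$. So, without epi-pointedness, (2) can fail on all of $\operatorname{dom}\partial f^*$.

Condition (S) cannot be omitted either.

**Proposition 6** *There are a separable Banach space $X$ with the CPCP and a proper lsc convex function $f$ on $X$, with bounded domain, such that* (2) *fails at every $x^*\in X^*$.*

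**Proof.** Let $T$ be the dyadic tree and $\Delta=\{0,1\}^{\mathbb N}$ its set of branches. Write $|t|$ for the level of $t\in T$ and $[t]\subset\Delta$ for its cylinder. Hagler's space $J$ [15] is the completion of the finitely supported functions on $T$ under

$$\|w\|=\sup\sum_i\Big|\sum_{t\in S_i}w(t)\Big|.$$

The supremum runs over *admissible* families: disjoint segments $S_i$ that all start on one level and all end on one level. Let $e_t$ be the unit vectors, and put $\xi(t):=\xi(e_t)$ for $\xi\in J^*$. For $\beta\in\Delta$ let $s_\beta(w):=\sum_nw(\beta|n)$. We take for $X$ the closed span of the coordinate functionals in $J^*$.

*Step 1: $X$ has the CPCP.* We use the following description, essentially due to Hagler:

$$X=\{\xi\in J^*\mid\liminf_n\max_{|t|=n}|\xi(t)|=0\}. \tag{4}$$

The inclusion "$\subset$" is clear. Suppose that $\xi\notin X$ and $\max_{|t|=k_j}|\xi(t)|\to0$, where $k_j\to\infty$. Deleting initial levels does not increase the norm of $J$. So there are $\delta>0$ and finitely supported $w_j\in B_J$, carried by levels $\ge j$, with $\xi(w_j)>\delta$.

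For each finite $A\subset\Delta$ we eventually have $\sum_{\beta\in A}|s_\beta(w_j)|\le1$. By exhaustion and diagonalization, we may assume that $s_\beta(w_j)\to c_\beta$ for all $\beta$, with $\sum|c_\beta|\le1$. The bounded sequence $w_j':=w_j-\sum_\beta c_\beta e_{\beta|k_j}$ has sums tending to zero on every finite or infinite segment. By Milman's theorem, each extreme point of $B_{J^*}$ is a weak\* limit of signed sums over admissible families, and hence is a finite signed sum of such segments. Rainwater's theorem shows that $(w_j')$ is weakly null. This gives $\xi(w_j)\to0$, a contradiction, and (4) follows.

Let $C\subset X$ be nonempty and bounded. By (4), the trace on $X$ of the $\sigma(J^*,J)$-closure of $C$ is a $G_\delta$ subset of a compact space, and so is a Baire space. It is covered by countably many $\sigma(J^*,J)$-closed balls of radius $\varepsilon$. One of them has nonempty relative interior, and this interior meets $C$. Thus $C$ has nonempty relatively weakly open subsets of arbitrarily small diameter. The CPCP follows from Lemma 13 below.

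*Step 2: the function.* Identify a probability measure $\mu$ on $\Delta$ with $\int s_\beta\,d\mu\in B_{J^*}$, whose value at $t$ is $\mu[t]$. These functionals form a weak\* compact convex set. By (4), its trace $K$ on $X$ consists of the nonatomic probabilities. Define

$$f(\mu):=\int\sum_{k\ge1}(2/3)^k\beta_k\,d\mu(\beta)\quad\text{for }\mu\in K,$$

and $f:=+\infty$ outside $K$. This function is lsc and convex. Its oscillation on $K_t:=\{\mu\in K\mid\mu[t]=1\}$ is $2(2/3)^{|t|}$.

Fix $x^*\in X^*$. The set $\Phi:=X\cap\partial f^*(x^*)$ is the face of $K$ on which $x^*-f$ is maximal. Since $\partial f^*(x^*)\ne\emptyset$, we may assume that $\Phi\neq\emptyset$. Let $\omega(t)$ be the oscillation of $x^*$ on $K_t$. For any $\mu_t,\nu_t\in K_t$ we have $\|\sum_{|t|=n}(\mu_t-\nu_t)\|\le2$, because this functional is an average of differences of two sums over disjoint infinite segments starting at level $n$. Hence

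$$\sum_{|t|=n}\omega(t)\le2\|x^*\|\quad\text{for all }n. \tag{5}$$

Put $T_0:=\{t\mid\Phi\cap K_t\ne\emptyset\}$. Since $\Phi$ is a face, $t\in T_0$ whenever $\mu[t]>0$ for some $\mu\in\Phi$. So $T_0$ has uncountably many branches. By (5), one of them, say $\beta$, satisfies $\omega(\beta|n)\to0$.

Every node $t$ has an extension outside $T_0$. Otherwise, as $x^*-f$ is constant on $\Phi$, we would have $\omega(r)\ge2(2/3)^{|r|}$ for all extensions $r$ of $t$, contrary to (5). We can therefore choose $t_k\notin T_0$ extending $\beta|n_k$, with $n_1<|t_1|<n_2<|t_2|<\cdots$. Take any $\nu_k\in K_{t_k}$. Then

$$(x^*-f)(\nu_k)\ge f^*(x^*)-\omega(\beta|n_k)-2(2/3)^{n_k},$$

so every weak\*\* cluster point of $(\nu_k)$ belongs to $\partial f^*(x^*)$.

The nodes $t_k$ are pairwise incomparable, and together they have at most two initial segments on any given level. Thus an admissible family contains at most two of them, and $\|\sum_{k\le N}\pm e_{t_k}\|\le2$. Consequently $z(\xi):=\sum_k\xi(t_k)$ defines an element of $X^*$. It vanishes on $\Phi$ and equals $1$ at every $\nu_k$. The cluster points of $(\nu_k)$ therefore lie outside $\operatorname{cl}^{w^{**}}\Phi$. ■

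**Remark 4** We do not claim that (S) is necessary. We also do not know whether the merely dense validity of (2), for all epi-pointed $f$, implies the CPCP.

## 4 Proofs of Theorems 2, 4 and 5

Let $f$ be epi-pointed, and write $g:=f^*$ and $\varphi:=\overline{\operatorname{co}}f$. We use the following standard facts. On $U$, the function $g$ is locally Lipschitz, and the monotone mapping $\partial g$ is locally bounded and norm-to-weak\*\* upper semicontinuous, with nonempty weak\*\* compact values [18]. Moreover $g=\varphi^*$, $f^{**}=\varphi$ on $X$, and $\operatorname{epi}f^{**}$ is the weak\*\* closure of $\operatorname{epi}\varphi$.

Let $E\subset X^*$ be a finite-dimensional subspace, equipped with an inner product $(\cdot|\cdot)$ and its norm $|\cdot|$. Define $P:X^{**}\to E$ by $(Py|e)=\langle y,e\rangle$ for $e\in E$, and put

$$M(x^*):=P(\partial g(x^*)),\qquad\Gamma_E:=\{(x^*,p)\in U\times E\mid p\in M(x^*)\}.$$

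By the Hahn–Banach theorem, $M(x^*)$ is the subdifferential at $0$ of the function $e\mapsto g(x^*+e)$ on $E$. The mapping $M$ is locally bounded, and $\Gamma_E$ is closed in $U\times E$, hence completely metrizable.

We call a subset of $\Gamma$ *cylindrical* if, for some $E$, it is the preimage of an open subset of $\Gamma_E$ under the continuous surjection $(x^*,y)\mapsto(x^*,Py)$. The space $E$ can always be enlarged. The cylindrical sets form a base for the topology of $\Gamma$.

We call $(a,p)\in\Gamma_E$ *regular* if, whenever $(a_k,p_k)\to(a,p)$ in $\Gamma_E$ and $m\in M(a)$, there are $m_k\in M(a_k)$ with $m_k\to m$. Fort's theorem [14] states that an upper semicontinuous mapping with nonempty compact values in a metric space is lower semicontinuous at the points of a residual set. Applied to $(x^*,p)\mapsto M(x^*)$, it shows that the regular points are residual in $\Gamma_E$. Generic continuity of face mappings goes back to Klee and Martin [17].

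**Lemma 7** *Let $(a,p)\in\Gamma_E$, let $F$ be a subspace of $E$, and let $b_k\to a$ in $X^*$. For large $k$ there are $l_k\in F$ and $p_k\in M(b_k+l_k)$ such that $l_k\to0$ and $p_k-p+l_k\perp F$.*

**Proof.** Let $g$ be $R$-Lipschitz near $a$. Let $l_k$ minimize $g(b_k+l)-(p|l)+\frac12|l|^2$ on a small fixed closed ball of $F$ centered at $0$. Comparison with $l=0$ gives

$$\tfrac12|l_k|^2\le2R\|b_k-a\|+g(a)+(p|l_k)-g(a+l_k)\le2R\|b_k-a\|.$$

So $l_k\to0$, and $l_k$ is eventually interior to the ball. The optimality condition provides $p_k$. ■

The next lemma is the key step.

**Lemma 8** *Let $O\subset\Gamma$ be nonempty and open, let $V\subset\Gamma$ be cylindrical, and suppose that $\pi(O)\subset\pi(V)$. Then there is a nonempty cylindrical $W\subset V$ with $\pi(W)\subset\pi(O)$.*

**Proof.** After shrinking $O$, we may assume that $O$ and $V$ are the preimages of open subsets $O'$ and $V'$ of the same $\Gamma_E$. Choose a regular point $(a,p)\in O'$. The set $\{m\in M(a)\mid(a,m)\in V'\}$ is nonempty and open in $M(a)$, so it contains a point $m$ of the relative interior of $M(a)$. Since $\Gamma_E$ is metrizable, it suffices to prove that

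$$(b_k,m_k)\to(a,m)\text{ in }\Gamma_E\quad\Longrightarrow\quad b_k\in\pi(O)\text{ for all large }k. \tag{6}$$

Indeed, $W$ can then be taken to be the preimage of a small open neighborhood of $(a,m)$ in $V'$.

Apply Lemma 7 with $F$ the subspace parallel to the affine hull of $M(a)$. Any cluster point $p'$ of the bounded sequence $(p_k)$ lies in $M(a)$. Hence $p'-p$ both belongs to $F$ and is orthogonal to $F$. It follows that $(b_k+l_k,p_k)\to(a,p)$.

Suppose that $l_k\ne0$ for infinitely many $k$. Along a subsequence, $l_k/|l_k|$ converges to a unit vector $l\in F$. Choose $t>0$ with $m-tl\in M(a)$. By regularity, there are $q_k\in M(b_k+l_k)$ with $q_k\to m-tl$. Monotonicity gives $(q_k-m_k|l_k)\ge0$. Dividing by $|l_k|$ and passing to the limit, we obtain $-t\ge0$, a contradiction.

Thus, for large $k$, we have $l_k=0$ and $(b_k,p_k)\in O'$. This proves (6). ■

**Lemma 9** *Let $O$ and $V$ be as in Lemma 8, and let $H\subset\Gamma$ be open and dense. There are nonempty cylindrical sets $O_1$ and $V_1$ such that*

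$$O_1\subset O,\qquad\overline{V_1}\subset V\cap H,\qquad\pi(O_1)\subset\pi(V_1).$$

**Proof.** We may assume that $O$ is cylindrical. Take $W$ from Lemma 8. As $\Gamma$ is a regular topological space, some nonempty cylindrical $V_1$ has its closure in $W\cap H$. Then $\pi(V_1)\subset\pi(O)$, and Lemma 8 applied to the pair $(V_1,O)$ gives $O_1$. ■

**Proof of Theorem 5(i).** Let $(z_i)$ be dense in $Z$. For $n\ge1$ and rationals $r_1,\dots,r_n$, put

$$Q:=\{y\in X^{**}\mid\max_{i\le n}|\langle y,z_i\rangle-r_i|\le1/n\},\qquad Q^+:=\{y\in X^{**}\mid\max_{i\le n}|\langle y,z_i\rangle-r_i|<2/n\}.$$

There are countably many such pairs, and each $\partial g(x^*)$ with $x^*\in U$ is bounded. It is therefore enough to show that each set

$$\mathcal R:=\{(x^*,y)\in\Gamma\mid\partial g(x^*)\cap Q=\emptyset\ \text{ or }\ G(x^*)\cap Q^+\ne\emptyset\}$$

is residual. We use the Banach–Mazur game, in which two players alternately choose decreasing nonempty open sets. In any topological space, a set is residual if the second player can force the intersection of the moves to lie in it [16, Theorem 8.33].

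Choose dense open sets $H_j$ with $\bigcap_jH_j\subset G$, and let $O$ be the first move. The set $N:=\{x^*\in U\mid\partial g(x^*)\cap Q=\emptyset\}$ is open. If it meets $\pi(O)$, the second player wins by answering $O\cap\pi^{-1}(N)$.

Otherwise $\pi(O)\subset\pi(V_0)$, where $V_0:=\Gamma\cap(U\times Q^+)$ is cylindrical. At round $j$, the second player applies Lemma 9 to the opponent's last move, to $V_{j-1}$ and to $H_j$. This yields an answer $O_j$ and a cylindrical set $V_j$ with

$$\overline{V_j}\subset V_{j-1}\cap H_j,\qquad\pi(O_j)\subset\pi(V_j).$$

The second inclusion allows the construction to continue. If $(x^*,y)\in\bigcap_jO_j$, the compact fiber $\pi^{-1}(x^*)$ meets each of the decreasing closed sets $\overline{V_j}$. It therefore meets their intersection, which lies in $G\cap V_0$. Hence $(x^*,y)\in\mathcal R$. ■

Two more lemmas are needed for part (ii).

**Lemma 10** *If $(a,p)\in\Gamma_E$ is regular, then $p$ lies in the relative interior of $M(a)$.*

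**Proof.** Let $h\in E$ satisfy $(m-p|h)\le0$ for all $m\in M(a)$. We must show that equality always holds. Let $l_k$ minimize $g(a+l)-(p+h|l)+\frac k2|l|^2$ on $E$. Comparison with $l=0$ gives $k|l_k|\le2|h|$. So, for large $k$,

$$p_k:=p+h-kl_k\in M(a+l_k).$$

Pass to a subsequence with $kl_k\to v$. Monotonicity gives $(h-v|v)\ge0$. Since $p+h-v\in M(a)$, we also have $(h-v|h)\le0$. Thus $v=h$ and $(a+l_k,p_k)\to(a,p)$.

Given $m\in M(a)$, regularity provides $m_k\in M(a+l_k)$ with $m_k\to m$. From $(m_k-p|kl_k)\ge0$ we get $(m-p|h)\ge0$. ■

**Lemma 11** *Suppose that $X/Y$ has the RNP, and write $\kappa y:=y|_{Y^\perp}$ for $y\in X^{**}$. Given $\varepsilon>0$, every nonempty open subset of $\Gamma$ contains a nonempty open set $O$ for which there is a nonempty finite set $S\subset Y^\perp$ with*

$$\|\kappa(y-y')\|\le\max_{z\in S}|\langle y-y',z\rangle|+\varepsilon\quad\text{for all }x^*\in\pi(O)\text{ and }y,y'\in\partial g(x^*). \tag{7}$$

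**Proof.** We may assume that the given set is the preimage of an open set $O'\subset\Gamma_E$. Consider

$$\tilde g:=\big(\varphi+\tfrac12|P\cdot|^2\big)^*,\qquad\text{that is,}\qquad\tilde g(u^*)=\min_{e\in E}\{g(u^*-e)+\tfrac12|e|^2\}.$$

This function is weak\* lsc, convex, and locally Lipschitz on $U+E$. Let $D$ be the set of $(a,p)\in\Gamma_E$ such that the function $h\mapsto\tilde g(a+p+h)$ on $Y^\perp$ is Fréchet differentiable at $0$. The usual criterion by symmetric second differences shows that $D$ is a $G_\delta$ set.

The set $D$ is also dense. By Collier's theorem [7], a weak\* lsc convex function on the dual of an RNP space is Fréchet differentiable on a dense subset of its domain of continuity. This applies to $Y^\perp=(X/Y)^*$. So, for any $(a,p)\in\Gamma_E$, there are $h_k\to0$ in $Y^\perp$ such that $\tilde g$ is Fréchet differentiable along $Y^\perp$ at $a+p+h_k$. Lemma 7, with $F=E$ and $b_k=a+h_k$, gives points $(a+h_k+l_k,\,p-l_k)\in D$ converging to $(a,p)$.

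We may thus fix a regular point $(a,p)\in D\cap O'$. Completing the square in the formula for $\tilde g$ gives, for the $\eta$-subdifferentials in $X^{**}$,

$$v\in\partial_\eta g(a)\quad\Longrightarrow\quad v\in\partial_{\eta+|Pv-p|^2/2}\,\tilde g(a+p). \tag{8}$$

Let $b_k\to a$ and $y_k\in\partial g(b_k)$. Along a subsequence, $Py_k\to m\in M(a)$. By Lemma 10, there are $\lambda\in(0,1)$ and $w\in\partial g(a)$ with $\lambda m+(1-\lambda)Pw=p$. The points $v_k:=\lambda y_k+(1-\lambda)w$ satisfy $Pv_k\to p$ and $v_k\in\partial_{\eta_k}g(a)$ for some $\eta_k\to0$. By (8) and Fréchet differentiability (Šmulyan's lemma), $(\kappa v_k)$ converges in norm. Hence so does $(\kappa y_k)$, and its limit lies in $K:=\kappa(\partial g(a))$.

It follows that $K$ is norm compact, and that $\kappa(\partial g(x^*))$ lies within $\varepsilon/5$ of $K$ for all $x^*$ in some open neighborhood $N$ of $a$. Choose a nonempty finite $S\subset B_{Y^\perp}$ with $\|u\|\le\max_{z\in S}|\langle u,z\rangle|+\varepsilon/5$ for all $u\in K-K$. Then (7) holds for the intersection $O$ of the given set with $\pi^{-1}(N)$. ■

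**Proof of Theorem 5(ii).** As $Y^*$ is separable, there is a sequence $(z_i)\subset X^*$ which together with $Y^\perp$ spans a dense subspace of $X^*$. For each $n$, take a maximal disjoint family $\mathcal O_n$ of nonempty open sets $O$ that satisfy (7) with $\varepsilon=1/n$ and some finite set $S_O$. Its union is dense, by Lemma 11.

For $O\in\mathcal O_n$, let $\mathcal R_O$ be the residual set given by part (i) for the span of $S_O$ and the $z_i$. Since the members of $\mathcal O_n$ are disjoint and open, the set $\mathcal R_n:=\bigcup_{O\in\mathcal O_n}(O\cap\mathcal R_O)$ is residual.

Let $x^*\in\pi(\bigcap_n\mathcal R_n)$ and $y\in\partial g(x^*)$. By (7), for every $n$ there is $y_n\in G(x^*)$ with

$$\|\kappa(y_n-y)\|\le2/n,\qquad\max_{i\le n}|\langle y_n-y,z_i\rangle|\le1/n.$$

The sequence $(y_n)$ is bounded, so it converges weak\*\* to $y$. ■

We now produce the residual set to which Theorem 5 will be applied. For a proper lsc convex function $\psi$ on $X$, let $\operatorname{PC}(\psi)$ be the set of $x\in\operatorname{dom}\psi$ such that every net converging weakly to $x$ with $\limsup\psi(x_\alpha)\le\psi(x)$ converges in norm. The exactness argument in the next proof is a functional form of the principle that the CPCP excludes antiproximinal pairs of convex bodies [1].

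**Lemma 12** *If $X$ has the CPCP, then $G:=\{(x^*,x)\in\Gamma\mid x\in\operatorname{PC}(\varphi)\}$ is a dense $G_\delta$ subset of $\Gamma$.*

**Proof.** By local boundedness, the map

$$j(x^*,y):=(y,f^{**}(y))=(y,\langle y,x^*\rangle-g(x^*))$$

is continuous from $\Gamma$ to $(X^{**},w^{**})\times\mathbb R$. Let $\Omega_n$ be the union of the open subsets of the latter space whose trace on $\operatorname{epi}\varphi$ has diameter less than $1/n$. Clearly $G\subset\bigcap_nj^{-1}(\Omega_n)$. Conversely, let $j(x^*,y)\in\bigcap_n\Omega_n$. There are nets in $\operatorname{epi}\varphi$ converging to this point, and each of them is norm Cauchy. So $y\in X$ and $y\in\operatorname{PC}(\varphi)$. Thus $G$ is a $G_\delta$ set.

To prove density, fix $(a,y)\in\Gamma$ and $e_1,\dots,e_n\in X^*$. Put

$$q(x):=\tfrac12\sum_i\langle x-y,e_i\rangle^2,\qquad\psi:=\varphi-a+q.$$

Since $g$ is bounded above near $a$, we have $\psi\ge c\|\cdot\|-d$ for some $c>0$ and $d\in\mathbb R$. For $0<\rho<c/2$, the function

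$$\psi_\rho(x):=\inf_{u\in X}\{\psi(u)+\rho\|x-u\|\}$$

is convex and $\rho$-Lipschitz, and $\psi_\rho\ge\rho\|\cdot\|-d$. Let $x_0$ be a point of continuity of the closed bounded convex set $C:=\{\psi_\rho\le\psi_\rho(0)+1\}$.

Then $x_0\in\operatorname{PC}(\psi_\rho)$. Indeed, suppose that $x_\alpha\to x_0$ weakly and $\limsup\psi_\rho(x_\alpha)\le\psi_\rho(x_0)$. The numbers $t_\alpha:=(\psi_\rho(x_\alpha)-\psi_\rho(0)-1)^+$ tend to $0$, and eventually $(1-t_\alpha)x_\alpha\in C$. So $(1-t_\alpha)x_\alpha$, and hence $x_\alpha$, converges to $x_0$ in norm.

Next we show that the infimum defining $\psi_\rho(x_0)$ is attained. Take a bounded minimizing net $(u_\alpha)$ that converges weak\*\* in $X^{**}$ and along which $\psi(u_\alpha)$ converges. Then $x_0+u_\alpha-u_\beta\to x_0$ weakly, and

$$\psi_\rho(x_0+u_\alpha-u_\beta)\le\psi(u_\alpha)+\rho\|x_0-u_\beta\|\to\psi_\rho(x_0).$$

Thus $(u_\alpha)$ is norm Cauchy, and its limit $u$ attains the infimum. Consequently

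$$\psi_\rho(x_0+v-u)-\psi_\rho(x_0)\le\psi(v)-\psi(u)\quad\text{for all }v\in X. \tag{9}$$

It follows from (9) that $u\in\operatorname{PC}(\psi)$. This set equals $\operatorname{PC}(\varphi)$, because $q-a$ is weakly continuous.

Choose $w^*\in\partial\psi_\rho(x_0)$. Then $\|w^*\|\le\rho$, and $w^*\in\partial\psi(u)$ by (9). Hence

$$u^*:=a+w^*-\sum_i\langle u-y,e_i\rangle e_i\in\partial\varphi(u).$$

For a fixed $v\in\operatorname{dom}\varphi$ we have $c\|u\|-d\le\psi(u)\le\psi(v)+\frac c2\|u-v\|$. So $\|u\|\le R$, with $R$ independent of $\rho$. The monotonicity of $\partial g$ gives $\langle u-y,u^*-a\rangle\ge0$, and therefore

$$2q(u)\le\langle u-y,w^*\rangle\le\rho(R+\|y\|).$$

As $\rho\to0$, we obtain $\langle u-y,e_i\rangle\to0$ for each $i$, and $u^*\to a$. Thus $G$ meets every basic neighborhood of $(a,y)$. ■

**Proof of Theorem 2.** Let $G$ be as in Lemma 12. Then

$$G(x^*)\subset X\cap\partial f^*(x^*). \tag{10}$$

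The first formula follows from Theorem 5(ii) and Proposition 1.

Suppose now that $f$ is lsc and that its weak lsc hull is convex, hence equal to $\varphi$. For $x\in G(x^*)$ there is a net $x_\alpha\to x$ weakly with $f(x_\alpha)\to\varphi(x)$. Since $\varphi\le f$ and $x\in\operatorname{PC}(\varphi)$, this net converges in norm. So $f(x)=\varphi(x)$, and

$$G(x^*)\subset(\partial f)^{-1}(x^*)\subset\partial f^*(x^*). \tag{11}$$

Theorem 5(ii) now gives the second formula. ■

For Theorem 4 we need a standard fact, whose short proof we include.

**Lemma 13** *If $X$ fails the CPCP, there are $\delta>0$ and a nonempty separable closed bounded convex set $C$ all of whose nonempty relatively weakly open subsets have diameter greater than $4\delta$.*

**Proof.** Suppose that every nonempty closed bounded convex set has nonempty relatively weakly open subsets of arbitrarily small diameter. In any such set we can then construct nonempty convex relatively weakly open sets $W_n$ with $\overline{W_{n+1}}\subset W_n$ and diameters tending to $0$, by applying the assumption to $\overline{W_n}$ at each step. Their common point is a point of continuity.

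So there are a nonempty closed bounded convex set $C_0$ and $\delta>0$ such that each $x\in C_0$ lies in the weak closure of $C_0\setminus(x+4\delta B_X)$. By Kaplansky's theorem, $x$ lies in the weak closure of a countable subset $D_x$ of that set. Take a nonempty countable $D\subset C_0$ that is stable under rational convex combinations and contains $D_x$ for each $x\in D$. Then $C:=\overline D$ has the required property. ■

**Proof of Theorem 4.** Inclusions (10) and (11) do not use (S). Together with Lemma 12 and Theorem 5(i), they show that (a) implies (b) and (c).

Assume that (a) fails. Take $C$ and $\delta$ from Lemma 13, and let $(x_n)$ be dense in $C$.

*Failure of* (c). For $x\in C$ put $f(x):=1/n$, where $n$ is the first index with $\|x-x_n\|<\delta$. Put $f:=+\infty$ outside $C$. This function is lsc. Each set $C\cap(x_n+\delta B_X)$ is weakly closed and weakly nowhere dense in $C$. Hence $\inf f=0$ on every nonempty relatively weakly open subset of $C$. So the weak lsc hull of $f$ is $\mathrm I_C$, and $f^*$ is finite everywhere. As $f>\overline{\operatorname{co}}f$ on $C$, the set $(\partial f)^{-1}(x^*)$ is empty for every $x^*$, whereas $\partial f^*(x^*)$ is not.

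*Failure of* (b). We use a weakly continuous strictly convex perturbation, a device related to those in [12]. Choose $(z_k)\subset B_{X^*}$ norming the span of $C$, and put

$$f:=\mathrm I_C+\sum_k2^{-k}\langle\cdot,z_k\rangle^2.$$

Then $U=X^*$, and $f^{**}$ is given by the same expression with $\operatorname{cl}^{w^{**}}C$ in place of $C$. Since $f^{**}$ is affine on $\partial g(x^*)$, each $z_k$ is constant on $\partial g(x^*)$.

If (b) held, $\partial g(x^*)$ would meet $C$ graph-generically. The sets

$$F_n:=\{x^*\mid\partial g(x^*)\cap(x_n+\delta B_{X^{**}})\ne\emptyset\}$$

are closed, so some $\pi^{-1}(F_n)$ would have an interior point $(a,y)$. It would thus contain a set

$$O=\{(u^*,u)\in\Gamma\mid\|u^*-a\|\le\rho,\ |\langle u-y,e_i\rangle|\le2\rho\ \text{ for } i\le s\},$$

with $0<\rho<\delta$ and $e_i\in B_{X^*}$. If $(u^*,u)\in O$ and $u\in C$, then $u$ agrees on every $z_k$ with a point of $x_n+\delta B_{X^{**}}$. Hence $\|u-x_n\|\le\delta$.

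Consider

$$N:=\{x\in C\mid f(x)+g(a)-\langle x,a\rangle<\rho^2,\ |\langle x-y,e_i\rangle|<\rho\ \text{ for } i\le s\}.$$

This set is relatively weakly open in $C$. It is nonempty, because $(y,f^{**}(y))$ lies in the weak\*\* closure of $\operatorname{epi}f$. For $x\in N$, the Brøndsted–Rockafellar theorem gives $u\in C$ and $u^*\in\partial f(u)$ with $\|u-x\|\le\rho$ and $\|u^*-a\|\le\rho$. Then $(u^*,u)\in O$, and so $\|x-x_n\|\le2\delta$. Thus $N$ has diameter at most $4\delta$, contrary to the choice of $C$.

Finally, the two assertions of Theorem 2 imply (b) and (c), respectively. This gives the last statement. ■
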